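\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Production-inventory games and games with a non-negative PMAS: a direct proof of their coincidence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guardiola et al. (2008) identified production-inventory games with the non-negative cost games that have a population monotonic allocation scheme (PMAS). Their proof goes through the extreme directions of a cone of games. We give a direct proof, in which the shares of the scheme are sorted and used as production costs. The statement needs a sign correction: production-inventory games are exactly the games with a \emph{non-negative} PMAS, and a three-player example shows that non-negativity of the game is not enough. If negative production costs are admitted, the same proof covers every game with a PMAS. We also shorten the characterization of the Owen point by population monotonicity, and remove anonymity from its axioms.

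\textbf{Key words:} production-inventory games -- population monotonic allocation schemes -- Owen point

\textbf{AMS Subject classification:} 91A12, 90B05
\end{abstract}

\section{Introduction}

This paper deals with the question of which cost games are production-inventory games (henceforth: PI-games). In these games, due to Guardiola et al. (2009), several firms must meet known demands over finitely many periods. They pay linear costs for producing, for storing and for delivering late, and a coalition has access to the lowest unit costs found among its members.

Guardiola et al. (2009) charge each unit of demand the cheapest cost at which it can be supplied. The resulting allocation comes from a dual solution, as in Owen (1975), and is called the Owen point. Computed in every coalition, it gives a population monotonic allocation scheme (henceforth: PMAS): nobody pays more when the coalition grows. Games with a PMAS were described by Sprumont (1990) in terms of simple veto games, and by Norde and Reijnierse (2002) in dual terms. Hamers et al. (2014) determine which minimum coloring games have a PMAS. Further results on the core of PI-games can be found in Guardiola et al. (2020).

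The main theorem of Guardiola et al. (2008, Theorem 3.2) is a converse: it asserts that each non-negative game with a PMAS is a PI-game. Their proof, the only one we know of, has three steps. It shows that PI-games are closed under sums. It then invokes Sprumont's theorem to reduce the problem to the extreme directions of a cone, taken to be the 0-monotone simple veto games. Finally, it represents each of these games by means of its maximal coalitions of value one.

We replace the three steps by one construction, which is verified in a paragraph. There is a period for each share of the PMAS, the production cost in that period is the share itself, and each player's shares appear in increasing order. The game is not decomposed, and neither Sprumont's theorem nor any other external result is used. The conclusion is also stronger, because the construction reproduces the given scheme and not only the game. Two devices are borrowed from Guardiola et al. (2008): letting a unit of demand wait at the end of a chain of holding costs, each paid only by the subsets of a prescribed coalition, and placing several such chains one after another. What we add is the use of sorted shares as production costs, which makes the decomposition unnecessary.

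One point about signs must be made at the outset. Guardiola et al. (2008) require the game to be non-negative, but allow negative shares in the PMAS. Read in this literal way their theorem is false (Example \ref{ex:sign}). It becomes true if the shares are required to be non-negative, and also if production costs are allowed to be negative. Theorem \ref{main} proves both versions at once. The first is an equivalence, so it covers every game for which the original conclusion holds.

The exposition proceeds as follows. Section \ref{preli} presents the model and the formula for its characteristic function. Section \ref{pmas} contains the main theorem, the discussion of signs and the application to concave games. Section \ref{axiom} characterizes the Owen point, for an infinite universe of players, by nonemptiness, efficiency and population monotonicity. Some final comments are collected in Section \ref{final}.

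\section{\label{preli}Preliminaries}

A (cost) game $(N,c)$ consists of a set $N$ of $n\geq 1$ players and a real function $c$ on the subsets of $N$, with $c(\varnothing)=0$. It is concave if $c(A\cup B)+c(A\cap B)\leq c(A)+c(B)$ for all $A,B\subseteq N$. A PMAS of $(N,c)$ is a family of real shares $x=(x_i^S)_{i\in S\subseteq N}$ such that
\[
\sum_{i\in S}x_i^S=c(S)\ \text{ for all }S\subseteq N,\qquad x_i^R\leq x_i^S\ \text{ whenever }i\in S\subseteq R\subseteq N.
\]
It is non-negative if all its shares are.

A PI-situation $(N,D,\Re)$ has periods $t=1,\ldots,T$. For player $i$ and period $t$, the matrix $D$ gives an integer demand $d_t^i\geq 0$, and $\Re$ gives unit costs $p_t^i,h_t^i,b_t^i\geq 0$ of production, holding and backlogging. We speak of a \emph{signed situation} when the production costs may be arbitrary real numbers, all other requirements being kept. For a nonempty $S\subseteq N$, let $d_t^S=\sum_{i\in S}d_t^i$, and let $p_t^S,h_t^S,b_t^S$ be the minima of the respective unit costs over $S$. The situation generates the game in which $c(S)$ is the optimal value of
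\begin{eqnarray*}
&\min&\sum_{t=1}^T(p_t^Sq_t+h_t^SI_t+b_t^SE_t)\\
&\mbox{s.t.}&I_t-E_t=I_{t-1}-E_{t-1}+q_t-d_t^S,\quad t=1,\ldots,T,\\
&&I_0=E_0=I_T=E_T=0.
\end{eqnarray*}
Here production $q_t$, inventory $I_t$ and backlog $E_t$ are non-negative integers. A PI-game is a game generated by a PI-situation.

A unit produced in period $k$ for the demand of period $t$ costs coalition $S$
\[
a_{kt}(S)=p_k^S+\sum_{k\leq r<t}h_r^S+\sum_{t\leq r<k}b_r^S,
\]
where at least one of the sums is empty. Define
\[
y_t^*(S)=\min_{1\leq k\leq T}a_{kt}(S),\qquad o_i^S=\sum_{t=1}^Td_t^i\,y_t^*(S)\quad(i\in S).
\]
We call $(o_i^S)_{i\in S\subseteq N}$ the \emph{Owen scheme} of the situation. The vector $o^N$ is its Owen point. The next fact is due to Guardiola et al. (2009) for PI-situations, and is also used in the earlier proof. We prove it to keep the paper self-contained.

\begin{proposition}
\label{owen}The Owen scheme of a signed situation is a PMAS of the game that the situation generates. For a PI-situation it is non-negative.
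\end{proposition}

\begin{proof}
Fix $S$ and write $y_t=y_t^*(S)$. Supplying every unit from a cheapest period is a feasible plan of cost $\sum_td_t^Sy_t$. To see that no plan is cheaper, note that $a_{k,t+1}(S)-a_{kt}(S)$ is either $h_t^S$ or $-b_t^S$. Hence $-b_t^S\leq y_{t+1}-y_t\leq h_t^S$. Since also $y_t\leq p_t^S$, every feasible plan satisfies
\[
\sum_td_t^Sy_t=\sum_tq_ty_t+\sum_{t<T}(I_t-E_t)(y_{t+1}-y_t)\leq\sum_t(p_t^Sq_t+h_t^SI_t+b_t^SE_t).
\]
Thus $c(S)=\sum_td_t^Sy_t=\sum_{i\in S}o_i^S$. The unit costs of $S$ do not increase when $S$ grows, so neither does $o_i^S$. If they are non-negative, so is $o_i^S$.
\end{proof}

\section{\label{pmas}PI-games and games with a PMAS}

This section proves the converse of Proposition \ref{owen}, which is our main result.

\begin{theorem}
\label{main}Every PMAS $x$ of a game $(N,c)$ is the Owen scheme of a signed situation that generates $(N,c)$ and whose production costs are the shares of $x$. Consequently, a game is a PI-game if and only if it has a non-negative PMAS.
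\end{theorem}

\begin{proof}
Take one period for each pair $(i,R)$ with $i\in R\subseteq N$. List these pairs as $(i_1,R_1),\ldots,(i_T,R_T)$, so that the pairs of each player $i$ form a block of consecutive periods along which $x_i^R$ is non-decreasing. Player $i$ demands one unit in the last period $\tau(i)$ of that block, and nothing else. With $M=\max x-\min x$, give each player $j$ the costs
\[
p_t^j=x_{i_t}^{R_t},\qquad b_t^j=M,\qquad
h_t^j=\begin{cases}M&\text{if }t<T\text{ and }j\in R_{t+1},\\0&\text{otherwise.}\end{cases}
\]
Thus a coalition $S$ pays $M$ to carry a unit into period $t$ if $S\subseteq R_t$, and pays nothing otherwise.

Let $i\in S$, and let $k$ be the last period in the block of $i$ with $S\subseteq R_k$. It exists and is no earlier than the period $(i,S)$, so $x_i^{R_k}\geq x_i^S$ by the ordering. Population monotonicity gives the opposite inequality. Hence a unit produced in period $k$ costs $x_i^S$, and by the choice of $k$ it is carried to $\tau(i)$ for free. No other period is cheaper. Later in the block, production costs are at least as high. Before $k$, or after $\tau(i)$, the unit incurs a holding or backlogging cost $M$, and so costs at least $\min x+M\geq x_i^S$. Therefore
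\[
o_i^S=y_{\tau(i)}^*(S)=x_i^S.
\]

By Proposition \ref{owen}, the cost of $S$ in this situation is $\sum_{i\in S}x_i^S=c(S)$. If $x$ is non-negative, we have built a PI-situation. Conversely, every PI-game has a non-negative PMAS by the same proposition.
\end{proof}

The following example illustrates the construction.

\begin{example}
Let $N=\{1,2\}$, $x_1^{\{1\}}=4$, $x_2^{\{2\}}=3$ and $x^N=(1,2)$. Then $M=3$, the periods are $(1,N),(1,\{1\}),(2,N),(2,\{2\})$, all backlogging costs are $3$, and the other data are:
\[
\begin{tabular}{|c||c|c|c|c||c|c|c|c||c|c|c|}
\hline
Player&\multicolumn{4}{c||}{Demand}&\multicolumn{4}{c||}{Production}&\multicolumn{3}{c|}{Holding}\\\hline
1&0&1&0&0&1&4&2&3&3&3&0\\\hline
2&0&0&0&1&1&4&2&3&0&3&3\\\hline
\end{tabular}
\]
Alone, the players can do no better than to produce in periods $2$ and $4$, at costs $4$ and $3$. Together, they produce in periods $1$ and $3$, at costs $1$ and $2$, and store both units for free.
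\end{example}

Next we show that non-negativity of the scheme cannot be replaced by non-negativity of the game.

\begin{example}
\label{ex:sign}Consider the non-negative game on $N=\{1,2,3\}$ given by
\[
\begin{array}{|c||c|c|c|c|c|c|c|}
\hline
S&\{1\}&\{2\}&\{3\}&\{1,2\}&\{1,3\}&\{2,3\}&N\\\hline
c(S)&0&1&1&0&0&2&1\\\hline
\end{array}
\]
It has a PMAS: players $2$ and $3$ always pay $1$, while player $1$ pays $0$ when alone and $-1$ otherwise. However, a non-negative PMAS $z$ would satisfy
\[
1=z_1^N+z_2^N+z_3^N\leq(z_1^N+z_2^N)+(z_1^N+z_3^N)\leq c(\{1,2\})+c(\{1,3\})=0.
\]
By Proposition \ref{owen}, $(N,c)$ is not a PI-game.
\end{example}

\begin{remark}
The reduction to simple veto games in Guardiola et al. (2008) is made up to normalization, and being a PI-game is not invariant under the addition of an additive game. For instance, adding $1$ to every share of player $1$ turns the game above into a PI-game. The games that their argument does reach are the non-negative combinations of 0-monotone simple veto games. These have a non-negative PMAS, obtained by charging each summand to a veto player, so all of them are covered by Theorem \ref{main}.
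\end{remark}

Guardiola et al. (2008) deduce from their theorem that non-negative concave games are PI-games, using the Shapley value as the PMAS. That value may be negative: it charges $-1/2$ to player $1$ when $c(\{1\})=c(\{1,2\})=0$ and $c(\{2\})=1$. We close the section by showing that their corollary holds all the same. The proof combines two known tools, the marginal vector scheme of Sprumont (1990) and the monotone closure of a submodular function (see Lov\'asz 1983).

\begin{corollary}
\label{concave}If $(N,c)$ is concave and $c\geq 0$, then $(N,c)$ is a PI-game.
\end{corollary}

\begin{proof}
Let $N=\{1,\ldots,n\}$ and, for $i=0,\ldots,n$, put
\[
m_i(S)=\min\{c(A):S\cap\{1,\ldots,i\}\subseteq A\subseteq S\}.
\]
Then $0=m_0(S)\leq\cdots\leq m_n(S)=c(S)$, and $m_i(S)=m_{i-1}(S)$ for $i\notin S$. So the shares $x_i^S=m_i(S)-m_{i-1}(S)$, $i\in S$, are non-negative and add up to $c(S)$. Given $i\in S\subseteq R$, let $A$ attain $m_i(S)$ and let $B$ attain $m_{i-1}(R)$. The sets $A\cup B$ and $A\cap B$ are admissible for $m_i(R)$ and $m_{i-1}(S)$, respectively. By concavity,
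\[
m_i(R)+m_{i-1}(S)\leq c(A\cup B)+c(A\cap B)\leq m_i(S)+m_{i-1}(R).
\]
Hence $x_i^R\leq x_i^S$, and Theorem \ref{main} applies.
\end{proof}

\section{\label{axiom}A characterization of the Owen point}

We now turn from schemes for one game to rules for all situations. As in Guardiola et al. (2008), let $U$ be an infinite universe of players, and let $\Upsilon$ be the set of all PI-situations with a finite player set $N\subset U$. A solution rule $\varphi$ selects a set $\varphi(N,D,\Re)\subseteq\mathbb{R}^N$ for each of them. When the situation is clear, $\varphi(S)$ denotes the set selected for its restriction to a nonempty coalition $S$. We use three properties, each required for every situation in $\Upsilon$.

\begin{itemize}
\item[(NE)] \textit{Nonemptiness.} $\varphi(N)\neq\varnothing$.
\item[(EF)] \textit{Efficiency.} The coordinates of each $u\in\varphi(N)$ add up to $c(N)$.
\item[(PM)] \textit{Population monotonicity.} If $i\in S\subseteq N$, $u\in\varphi(N)$ and $w\in\varphi(S)$, then $u_i\leq w_i$.
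\end{itemize}

Following Grafe et al. (1998), Guardiola et al. (2008) characterize the Owen point by these properties together with anonymity. Their proof adds a copy of one of the players. We keep the idea of adding a player, but choose one with no demand, and anonymity is then not needed.

\begin{theorem}
A solution rule on $\Upsilon$ satisfies NE, EF and PM if and only if it selects exactly the Owen point in every situation.
\end{theorem}

\begin{proof}
(If) The Owen point of the restriction to $S$ is $o^S$, so this follows from Proposition \ref{owen}.

\noindent(Only if) Take $u\in\varphi(N)$. Add a player $k\in U\setminus N$ with zero demand and unit costs $p_t^N,h_t^N,b_t^N$, and put $N'=N\cup\{k\}$. Every coalition containing $k$ has the prices $y^*(N)$. Fix $i\in N$ and, by NE, choose $z\in\varphi(N')$ and $w\in\varphi(N'\setminus\{i\})$. By EF and Proposition \ref{owen}, the coordinates of $z$ add up to $c(N)$ and those of $w$ to $c(N)-o_i^N$. Using PM twice,
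\[
u_i\geq z_i=c(N)-\sum_{j\in N'\setminus\{i\}}z_j\geq c(N)-\sum_{j\in N'\setminus\{i\}}w_j=o_i^N.
\]
Both $u$ and $o^N$ have total $c(N)$, so $u=o^N$. By NE, $\varphi(N)=\{o^N\}$.
\end{proof}

\section{\label{final}Concluding Remarks}

We have shown, by sorting the shares of a scheme, that the PI-games are the games with a non-negative PMAS, and that the Owen schemes of PI-situations are precisely the non-negative PMASs. The construction uses $n2^{n-1}$ periods and one unit of demand per player. All players have the same production and backlogging costs, so sharing storage technology alone already generates the whole class. In addition, we have obtained the population monotonicity characterization of the Owen point with three axioms instead of four. The two characterizations of Guardiola et al. (2008) that rest on additivity of demands do not use the representation theorem, and the sign correction does not affect them.

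\section*{References}

\begin{list}{}{\setlength{\leftmargin}{0.75cm}\setlength{\itemindent}{-0.75cm}}
\item Grafe F, I\~narra E, Zarzuelo JM (1998) Population monotonic allocation schemes on externality games. Math Methods Oper Res 48:71--80

\item Guardiola LA, Meca A, Puerto J (2008) Production-inventory games and PMAS-games: characterizations of the Owen point. Math Soc Sci 56:96--108. Statements and numbering are quoted from the arXiv version of February 2024

\item Guardiola LA, Meca A, Puerto J (2009) Production-inventory games: a new class of totally balanced combinatorial optimization games. Games Econ Behav 65:205--219

\item Guardiola LA, Meca A, Puerto J (2020) Quid Pro Quo allocations in production-inventory games. arXiv:2002.00953

\item Hamers H, Miquel S, Norde H (2014) Monotonic stable solutions for minimum coloring games. Math Programming 145:509--529

\item Lov\'asz L (1983) Submodular functions and convexity. In: Bachem A, Gr\"otschel M, Korte B (eds) Mathematical Programming: The State of the Art. Springer, Berlin, 235--257

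\item Norde H, Reijnierse H (2002) A dual description of the class of games with a population monotonic allocation scheme. Games Econ Behav 41:322--343

\item Owen G (1975) On the core of linear production games. Math Programming 9:358--370

\item Sprumont Y (1990) Population monotonic allocation schemes for cooperative games with transferable utility. Games Econ Behav 2:378--394
\end{list}

\end{document}
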